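\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{E_{\mathrm{typ}}}
\newcommand{\EA}{E_{\mathrm{avg}}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}:\par}

\begin{document}
\title{Error Exponents of Identification Systems\\
With Secret Binding Under Noisy Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka and Yagi (2019) found the identification, secrecy, template, and privacy-leakage rates at which a biometric identification system with chosen secrets and noisy enrollment can have vanishing error probability. We study how fast the error can vanish in their model, which has finite alphabets and one encoder shared by all individuals. We assume at least two individuals. When the error bound is required for all but a vanishing fraction of an individual's enrollments, we give a single-letter formula for the optimal exponent at every rate tuple. It is attained with perfect secrecy, while the converse needs only weak secrecy. When the error is averaged over all enrollments, we give single-letter lower and upper bounds. They coincide if the enrollment is noiseless or the privacy-leakage rate is above an explicit threshold, and an example shows that the lower bound can be loose otherwise. In particular, Merhav's random-coding exponent for identification from fixed-rate compressed templates is optimal at all rates.
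\end{abstract}

\section{Introduction}

A biometric identification system (BIS) keeps one record, called a template, for each enrolled individual. Given a fresh measurement of a fingerprint, an iris, or a face, it must decide which individual produced it.

The information-theoretic study of the BIS began with O'Sullivan and Schmid \cite{OS} and Willems et al.\ \cite{willems}. Tuncel \cite{tuncel} added compression of the templates. Ignatenko and Willems \cite{IW} required the system to recover also a secret key that is chosen independently of the bio-data and bound to the template. This is the chosen-secret BIS (CS-BIS), and they found its capacity region for noiseless enrollment. G\"unl\"u and Kramer \cite{GK} treated noisy enrollment for one individual. Yachongka and Yagi \cite[Theorem 1]{YY} obtained the region of all four rates for noisy enrollment and exponentially many individuals, and later showed that strong secrecy does not change it \cite{YYstrong}.

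These results say when the error probability can vanish, but not how fast. Error exponents of the BIS have been studied without keys or privacy constraints. For compressed templates, Dasarathy and Draper gave an achievable exponent \cite{DD1} and a sphere-packing bound \cite{DD2}. Merhav \cite{merhav} improved the achievable exponent and proved it tight for his ensemble of quantizers when the channel is positive. Zhou et al.\ \cite{zhou} derived another upper bound from a strong converse. To our knowledge, no converse matching Merhav's exponent over all encoders has been published. With keys, exponents of random-binning ensembles are known for a single individual \cite{merhav2}.

In this paper, we strengthen \cite[Theorem 1]{YY} by requiring an exponentially small error. We keep its model and its rate, privacy, and secrecy constraints, and assume at least two individuals. We obtain
\begin{enumerate}[label=\arabic*)]
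\item the exact exponent for typical enrollments, for every finite-alphabet system and every rate tuple, attained with perfect secrecy;
\item bounds on the exponent of the average error, which coincide if the enrollment is noiseless or the privacy-leakage rate is above an explicit threshold;
\item an example showing that our formula for the average error can fail when neither condition holds.
\end{enumerate}
Unlike in channel coding, the exact results need no critical rate. As special cases, the first exponent is positive exactly on the region of \cite{YY}, up to its boundary, and the second result shows that the exponent of \cite{merhav} is optimal for fixed-rate templates.

The converse has two ingredients. The first is a one-shot bound showing that the other individuals' templates cause errors as a random code would, however the encoder arranges the keys within a template. It is in the spirit of Gallager's ensemble tightness \cite{gallager}, with an auxiliary output distribution as in \cite{PPV}. The second turns an arbitrary encoder into a test channel by quantizing posterior distributions. This idea is the inherently typical subset lemma of Ahlswede, Yang, and Zhang \cite{AYZ}, which Kang and Liu \cite{KL} applied to the error exponent of source coding with a helper. We prove the version that we need. In the direct part, the key selects a permutation of the coordinates. Permutations were used to build channel codes in \cite{AD} and secure sketches in \cite{DORS}. Our decoding metric is a variant of that in \cite{merhav}.

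Section~\ref{sec2} fixes the notation and the model. Section~\ref{sec3} states the results, Section~\ref{sec4} proves them, and Section~\ref{sec5} lists what remains open.

\section{Notation and Model Descriptions}\label{sec2}

\subsection{Notation}
All alphabets are finite, logarithms have base two, and $|v|^+=\max\{v,0\}$. A subscript, as in $I_Q(U;Y)$, names the distribution of the random variables (RVs). We write $D(V\|V'|Q)$ for conditional divergence, $\mathcal T_Q$ for a type class, and $\hat I(u^n;z^n)$ for empirical mutual information. The relation $a_n\preceq b_n$ means that $a_n/b_n$ is bounded by a polynomial in $n$ depending only on the alphabet sizes.

We use the following standard facts \cite[Ch.~2]{CK}.
\begin{itemize}
\item The number of types is polynomial in $n$, and $2^{nH(Q)}\preceq|\mathcal T_Q|\le 2^{nH(Q)}$.
\item Under $P^n$, each sequence in $\mathcal T_Q$ has probability $2^{-n(H(Q)+D(Q\|P))}$. The analogous statements hold for the shells $\mathcal T_V(\cdot)$ of a conditional type $V$.
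\item A uniform element of a type class has joint type $Q$ with a fixed sequence with probability $\preceq2^{-nI_Q}$.
\item For a type $Q$ and a channel $V$, there is a joint type within $O(1/n)$ of $Q\times V$ that has marginal $Q$ and no larger support.
\end{itemize}

\subsection{Model Descriptions}
The model is that of \cite{YY}. Fix $P_{XYZ}=P_XP_{Y|X}P_{Z|X}$, and discard letters of $\mathcal X$ and $\mathcal Y$ that have probability zero.

\step{{\em (I)} Enrollment Phase}
Individual $i\in\{1,\dots,M_I\}$ has bio-data $X_i^n\sim P_X^n$ and an independent key $S(i)$, uniform on $\{1,\dots,M_S\}$. The encoder sees the output $Y_i^n$ of the memoryless channel $P_{Y|X}$ and stores the template $J(i)=f(Y_i^n,S(i))\in\{1,\dots,M_J\}$. We allow $f$ to use private randomness. We call
\[
\Omega_i=(X_i^n,Y_i^n,S(i),J(i))
\]
the \emph{enrollment} of individual $i$. The enrollments are i.i.d., and $\Omega=(X^n,Y^n,S,J)$ denotes a generic one.

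\step{{\em (II)} Identification Phase}
An unknown individual $W$ is measured through the memoryless channel $P_{Z|X}$, which produces $Z^n$ from $X_W^n$. The decoder outputs $g(Z^n,J(1),\dots,J(M_I))$, and an error occurs if this differs from $(W,S(W))$. Put
\[
\varepsilon_i(\omega)=\Pr\{\text{error}\mid W=i,\ \Omega_i=\omega\}.
\]
This probability is taken over the identification channel and the other individuals' enrollments.

\begin{remark}
As in \cite{YY}, all individuals share one encoder, and no prior is placed on $W$. We always assume $M_I\ge2$, which is automatic at positive identification rates. Our converse uses both the shared encoder and $M_I\ge2$.
\end{remark}

\section{Definitions and Main Results}\label{sec3}

\begin{definition}\label{def1}
Fix nonnegative rates $(R_I,R_S,R_J,R_L)$. The \emph{average exponent} $\EA$ is the supremum of all $E\ge0$ such that, for every $\delta>0$ and all large $n$, some code satisfies
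\begin{gather}
\tfrac1n\log M_I\ge R_I-\delta,\qquad \tfrac1n\log M_S\ge R_S-\delta,\qquad \tfrac1n\log M_J\le R_J+\delta,\label{rates}\\
\tfrac1nI(X^n;J)\le R_L+\delta,\qquad \tfrac1nI(S;J)\le\delta,\label{leak}\\
\max_i\E[\varepsilon_i(\Omega)]\le2^{-n(E-\delta)}.\label{avg}
\end{gather}
The \emph{typical-enrollment exponent} $\ET$ is defined in the same way, with \eqref{avg} replaced by
\begin{equation}
\Pr\Big\{\max_i\varepsilon_i(\Omega)>2^{-n(E-\delta)}\Big\}\le\delta.\label{typ}
\end{equation}
\end{definition}

Conditions \eqref{rates} and \eqref{leak} are those of \cite{YY}. For $E>0$, either error criterion implies the vanishing error required there. The average in \eqref{avg} may be dominated by exponentially rare enrollments. Criterion \eqref{typ} instead describes what can be promised to almost every person who enrolls.

For $A\in\{X,Y\}$, a distribution $Q$ on $\mathcal U\times\mathcal A$, and $R\in\mathbb R$, let
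\begin{equation}
e_A(Q,R)=\min_V\Big\{D(V\|P_{Z|A}|Q)+|I_{Q\times V}(U;Z)-R|^+\Big\},\label{edef}
\end{equation}
where $V$ ranges over channels from $\mathcal U\times\mathcal A$ to $\mathcal Z$. For a distribution $\tau$ on $\mathcal Y$, write $D_\tau=D(\tau\|P_Y)$. For $r,l\ge0$, define
\begin{align}
\Phi_A(R,r,l)&=\sup\{e_A(P_{UA},R):\ Z-X-Y-U,\ I(Y;U)\le r,\ I(X;U)\le l\},\label{phi}\\
\psi(\tau,R,r)&=\sup\{e_Y(Q,R):\ Q_Y=\tau,\ I_Q(U;Y)\le r\},\label{psi}\\
\Psi(R,r)&=\inf_\tau\{D_\tau+\psi(\tau,R-D_\tau,r)\},\\
\Gamma(r)&=\sup\{I(X;U):\ X-Y-U,\ I(Y;U)\le r\}.
\end{align}
By Lemma~\ref{lem:prop} below, \eqref{phi} and \eqref{psi} are attained with $|\mathcal U|\le|\mathcal Y|+|\mathcal Z|+2$.

\begin{theorem}\label{th1}
In the model of Section~\ref{sec2}, for every rate tuple,
\begin{equation}
\ET=\Phi_X(R_I+R_S,\ R_J,\ R_L+R_S).
\end{equation}
This exponent is attained by deterministic encoders with $I(S;J)=0$.
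\end{theorem}

\begin{theorem}\label{th2}
In the same model, $\EA=0$ if $R_J<R_S$. For $R_J\ge R_S$, put
\[
\underline E=\min\big\{\Psi(R_I,R_J-R_S),\ \Phi_Y(R_I+R_S,R_J,R_L+R_S)\big\}.
\]
Then
\begin{equation}
\underline E\le\EA\le\min\big\{\Psi(R_I,R_J-R_S),\ \Phi_Y(R_I+R_S,R_J,\infty),\ \ET\big\},\label{bounds}
\end{equation}
and $\underline E$ is attained by deterministic encoders with $I(S;J)\to0$. In particular,
\begin{equation}
\EA=\underline E\qquad\text{if }\ Y=X\ \text{ or }\ R_L+R_S\ge\Gamma(R_J).\label{exact}
\end{equation}
\end{theorem}

The condition in \eqref{exact} cannot simply be dropped.

\begin{theorem}\label{th3}
Let $Y=(Y',Y'')$ be uniform on $\mathbb F_2\times\mathbb F_3$, and let $B$ be an independent fair bit. Let $X=(0,Y')$ if $B=0$ and $X=(1,Y'')$ if $B=1$, and let $Z=X$. If $R_I<\frac12$, $R_S=0$, $R_J\ge1+\frac12\log3$, and $R_L=\frac12$, then
\[
\EA=\tfrac12-R_I>\underline E.
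\]
\end{theorem}

\begin{remark}
The capacity region $\mathcal R$ of \cite[Theorem 1]{YY} consists of the nonnegative tuples with
\[
R_I+R_S\le I(Z;U),\qquad R_J\ge I(Y;U),\qquad R_L\ge I(X;U)-I(Z;U)+R_I
\]
for some $Z-X-Y-U$. We have $\ET>0$ if and only if $(R_I+\gamma,R_S,R_J,R_L)\in\mathcal R$ for some $\gamma>0$. Indeed, by Lemma~\ref{lem:prop}(a), $\ET>0$ means that some $U$ feasible in Theorem~\ref{th1} has $\gamma=I(Z;U)-R_I-R_S>0$, and this $U$ proves the membership. Conversely, given a $U$ proving the membership, erase it with the probability that makes $I(Z;U)=R_I+\gamma+R_S$. Erasure scales all three mutual informations equally, so the constraints still hold, and the last one becomes $I(X;U)\le R_L+R_S$.
\end{remark}

\begin{remark}
With no key and no privacy constraint, \eqref{exact} gives $\EA=\Psi(R_I,R_J)$ at all rates, because the $\Phi_Y$ term is the term $\tau=P_Y$ of $\Psi$. This is the achievable exponent of \cite[Eq.~(11)]{merhav} when the compression constraint is imposed on every type. That expression takes the maximum of our positive part and $|I(U;Z)-I(U;Y)|^+$. The latter matters only if $R_I-D_\tau>I(U;Y)$, and then both inner minima vanish at $V=P_{Z|Y}$.
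\end{remark}

\begin{remark}\label{rem:simple}
Theorems~\ref{th1} and~\ref{th2} and Lemma~\ref{lem:prop}(a) give $\EA\le\ET\le|R_L-R_I|^+$. Thus each bit of exponent costs at least one bit of privacy-leakage rate beyond $R_I$. If $Z=X$, only $V=P_{Z|X}$ has finite divergence, and
$\ET=|\min\{R_L-R_I,\ \Gamma(R_J)-R_I-R_S\}|^+$.
\end{remark}

\section{Proofs of Theorems \ref{th1}--\ref{th3}}\label{sec4}

We first collect properties of the exponent functions. An \emph{erased version} of $U$ equals $U$ with some probability $\theta$ and a new symbol otherwise, the choice being independent of all other RVs.

\begin{lemma}\label{lem:prop}
Let $I_0$ be the value of $I(U;Z)$ under $Q\times P_{Z|A}$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $\mathcal U$, the function $e_A$ is continuous in $(Q,R)$, and it is nonincreasing and $1$-Lipschitz in $R$. Also $e_A(Q,R)\le|I_0-R|^+$, and $e_A(Q,R)>0$ if and only if $I_0>R$.
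\item If $r,h\ge0$ and $I_Q(U;A)\le r+h$, then some erased version $U'$ satisfies $I(U';A)\le r$ and $e_A(Q_{U'A},R)\ge e_A(Q,R+h)$.
\item The suprema \eqref{phi} and \eqref{psi} are attained with $|\mathcal U|\le|\mathcal Y|+|\mathcal Z|+2$. They are right-continuous in $(r,l)$ and in $r$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Restrict $V$ to the compact set of channels that vanish wherever $P_{Z|A}$ does. There the objective in \eqref{edef} is jointly continuous. The other claims follow from its form, since the divergence is zero exactly when $V=P_{Z|A}$ on the support of $Q$.

(b) Both the divergence and $I(U;Z)$ are convex in $V$. The minimax theorem \cite{sion} gives
\[
e_A(Q,R)=\max_{0\le\rho\le1}\{e^0(Q,\rho)-\rho R\},\qquad
e^0(Q,\rho)=\min_V\{D(V\|P_{Z|A}|Q)+\rho I(U;Z)\}.
\]
Here $e^0(Q,\rho)\le\rho I_0\le\rho I_Q(U;A)$. If $I_Q(U;A)\le r$, take $U'=U$. Otherwise take $\theta=r/I_Q(U;A)$. The erasure indicator is a function of $U'$, so conditioning on it does not increase $I(U';Z)$. Keeping only the unerased part of the objective gives
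\[
e^0(Q_{U'A},\rho)\ge\theta e^0(Q,\rho)\ge e^0(Q,\rho)-\rho(1-\theta)I_Q(U;A)\ge e^0(Q,\rho)-\rho h.
\]

(c) By the variational formula for divergence, $I(U;Z)=\sup_\zeta\E[\zeta(U,Z)]$, where $\zeta$ ranges over the convex set of real functions with $\sum_uQ(u)2^{\zeta(u,z)}\le1$ for every $z$. Exchange $\min_V$ and $\sup_\zeta$ by \cite{sion}, and minimize for each $(u,a)$. This yields
\begin{equation}
e^0(Q,\rho)=\sup_\zeta\ -\sum_{u,a}Q(u)Q(a|u)\log\sum_zP_{Z|A}(z|a)2^{-\rho\zeta(u,z)}.\label{dual}
\end{equation}
Fix $\rho$, a feasible $\zeta$, and the conditional laws of $Y$ given each $u$, and vary the weights $Q(u)$. Preserving the law of $Y$, the entropies $H(Y|U)$ and $H(X|U)$, and the sums $\sum_uQ(u)2^{\zeta(u,z)}$ imposes at most $|\mathcal Y|+|\mathcal Z|+2$ linear equations. The objective in \eqref{dual} is linear in the weights. It is therefore maximized at a vertex, which has at most that many nonzero weights. Taking suprema over $\rho$ and $\zeta$ proves the cardinality bound. Attainment and right-continuity then follow from (a) and compactness.
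\end{proof}

\subsection{Achievability (Direct) Part}

\step{Overviews}
The encoder permutes $Y^n$ according to the key and then quantizes it. The law of $Y^n$ is invariant under permutations, so the result is independent of the key. We build Code~1 for Theorem~\ref{th1} and Code~2 for Theorem~\ref{th2}. Their constructions differ only on rare types of $Y^n$. Both use the following quantizers.

\begin{lemma}\label{lem:quant}
For large $n$ and every joint type $Q$ on $\mathcal U\times\mathcal Y$, there are words $u^n_1,\dots,u^n_N$, with $N\preceq2^{nI_Q(U;Y)}$, and a map $\varphi:\mathcal T_{Q_Y}\to\{1,\dots,N\}$ such that $(u^n_{\varphi(y^n)},y^n)\in\mathcal T_Q$ for all $y^n\in\mathcal T_{Q_Y}$. Moreover, if $Y^n$ is uniform on $\mathcal T_{Q_Y}$, then
\begin{equation}
\Pr\{\hat I(u^n_{\varphi(Y^n)};z^n)\ge t\}\preceq2^{-nt}\quad\text{for all $z^n$ and all $t\le I_Q(U;Y)$}.\label{spread}
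\end{equation}
\end{lemma}
\begin{proof}
Let $p=|\mathcal T_Q|/(|\mathcal T_{Q_U}||\mathcal T_{Q_Y}|)$, which equals $2^{-nI_Q(U;Y)}$ up to polynomial factors. Draw $N=\lceil n^2/p\rceil$ words independently and uniformly from $\mathcal T_{Q_U}$. A given $y^n$ has joint type $Q$ with none of them with probability $(1-p)^N\le e^{-n^2}$.

The number of words having a given joint type $Q'$ with a given $z^n$ is binomial, with mean $\nu\preceq N2^{-nI_{Q'}}$. It exceeds $6\nu+n^2$ with probability at most $2^{-n^2}$, by the Chernoff bound $\Pr\{K\ge k\}\le2^{-k}$ for binomial $K$ and $k\ge6\E[K]$. There are only exponentially many $y^n$ and $(z^n,Q')$, so some list avoids all these events.

Let $\varphi$ select any word having joint type $Q$ with its argument. Each index is selected with probability at most $p$. Summing $p(6\nu+n^2)$ over the types $Q'$ with $I_{Q'}\ge t$ gives a bound $\preceq2^{-nt}+2^{-nI_Q(U;Y)}$, which proves \eqref{spread}.
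\end{proof}

\step{Parameter Settings}
Put $A=X$ for Code~1 and $A=Y$ for Code~2. Let $U$ attain $\Phi_A^*=\Phi_A(R_I+R_S,R_J,R_L+R_S)$. We may assume that the exponent to be achieved is positive, since a constant template achieves zero. Set $M_I=\max\{2,\lceil2^{nR_I}\rceil\}$ and $M_S=\lceil2^{nR_S}\rceil$.

Call a type $\tau$ on $\mathcal Y$ \emph{regular} if $\|\tau-P_Y\|_1\le n^{-1/4}$. By Pinsker's inequality, the type of $Y^n$ is irregular with probability $o(1/n)$. Choose a joint type $Q_\tau$ with marginal $\tau$, and a number $r_\tau$, as follows.
\begin{itemize}
\item For regular $\tau$, let $r_\tau=R_I+R_S$, and let $Q_\tau$ be within $O(1/n)$ of $\tau\times P_{U|Y}$.
\item For irregular $\tau$, in Code~2 only, let $r_\tau=R_I-D_\tau$, and let $Q_\tau$ be within $O(1/n)$ of a maximizer for $\psi(\tau,r_\tau,R_J-R_S)$.
\end{itemize}
Write $I_\tau=I_{Q_\tau}(U;Y)$. The auxiliary alphabets have bounded size, so the $o(1)$ terms below are uniform in $\tau$.

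\step{Random Code Generation}
For each $Q_\tau$, fix words $u^n_{\tau,k}$ and a map $\varphi_\tau$ from Lemma~\ref{lem:quant}. Draw independent uniform permutations $\sigma_1,\dots,\sigma_{M_S}$ of the $n$ coordinates.

\step{Encoding (Enrollment)}
Let $y^n$ have type $\tau$, and let $s$ be the key. If $\tau$ is regular, store $(\tau,\varphi_\tau(\sigma_s^{-1}y^n))$. If $\tau$ is irregular, Code~1 stores only $\tau$, and Code~2 stores $(\tau,\varphi_\tau(y^n),s)$.

\step{Decoding (Identification)}
A regular template $(\tau,k)$ at position $i$ gives $M_S$ candidates $(i,s)$, with words $\sigma_su^n_{\tau,k}$. An irregular template gives no candidate in Code~1. In Code~2, the template $(\tau,k,s)$ gives the single candidate $(i,s)$, with word $u^n_{\tau,k}$. A candidate with type $\tau$ and word $u^n$ has the score
\[
\min\{\hat I(u^n;z^n),I_\tau\}-r_\tau.
\]
The decoder outputs a candidate of largest score, or an arbitrary pair if there is no candidate.

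\step{Analysis of Error Probability}
Say that a \emph{failure} occurs unless the true pair is the unique candidate of largest score. The conditional failure probability $\bar\varepsilon(\omega)$ does not depend on $i$, and it bounds every $\varepsilon_i(\omega)$.

Let $W=i$, and condition on $(X_i^n,Y_i^n,S(i),\sigma_{S(i)},Z^n)$. Suppose that the true pair is a candidate, with type $\tau$, word $U^n$, and score $\lambda$. A candidate of type $\tau'$ reaches the score $\lambda$ only if $\lambda+r_{\tau'}\le I_{\tau'}$ and its word has empirical mutual information at least $\lambda+r_{\tau'}$ with $Z^n$.

For the other individuals, fix all permutations and apply \eqref{spread} to $Z^n$ or to $\sigma_s^{-1}Z^n$. Each of them has type $\tau'$ with probability at most $2^{-nD_{\tau'}}$. Hence the expected number of their candidates reaching $\lambda$ is
\[
\preceq\sum_{\tau'\text{ regular}}M_IM_S2^{-n(\lambda+r_{\tau'})}+\sum_{\tau'\text{ irregular}}M_I2^{-nD_{\tau'}}2^{-n(\lambda+r_{\tau'})}\preceq2^{-n\lambda},
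\]
where the second sum is absent in Code~1. The true template gives wrong candidates only if it is regular. For $s\ne S(i)$, the permutation $\sigma_s$ is still uniform, so each wrong word is uniform on its type class. These candidates contribute $\preceq M_S2^{-n(\lambda+R_I+R_S)}\preceq2^{-n\lambda}$. The conditional failure probability is therefore $\preceq2^{-n|\lambda|^+}$.

We now drop the index $i$ and condition only on $(A^n,Y^n,S,\sigma_S)$. Then $Z^n$ is the output of $P_{Z|A}$ with input $A^n$. Let $\hat Q$ be the joint type of $(U^n,A^n)$. Summing over the conditional types $V$ of $Z^n$ bounds the failure probability by
\begin{equation}
\preceq\sum_V2^{-nD(V\|P_{Z|A}|\hat Q)}\,2^{-n|\min\{I_{\hat Q\times V}(U;Z),I_\tau\}-r_\tau|^+}
\preceq2^{-n\min\{e_A(\hat Q,r_\tau),\,|I_\tau-r_\tau|^+\}}.\label{fail}
\end{equation}

Let $G$ be the event that $\tau$ is regular and the joint type of $(U^n,X^n,Y^n)$ is within $n^{-1/4}$ of $Q_\tau\times P_{X|Y}$. On $G$, this joint type converges uniformly to $P_{UXY}$. By Chebyshev's inequality, $\Pr\{G\}\to1$ uniformly over the permutations.

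For Code~1, Lemma~\ref{lem:prop}(a) gives $\Phi_X^*\le|I(U;Y)-R_I-R_S|^+$. Hence the exponent in \eqref{fail} is at least $\Phi_X^*-o(1)$ on $G$. Fix permutations for which $\E[1_G\,\bar\varepsilon(\Omega)]\le2^{-n(\Phi_X^*-o(1))}$. Markov's inequality now gives \eqref{typ} with $E=\Phi_X^*$.

For Code~2, we have $\hat Q=Q_\tau$, and the exponent in \eqref{fail} equals $e_Y(Q_\tau,r_\tau)$ by Lemma~\ref{lem:prop}(a). Hence some permutations satisfy
\[
\E[\bar\varepsilon(\Omega)]\le2^{-n(\Phi_Y^*-o(1))}+\sum_{\tau\text{ irregular}}2^{-n(D_\tau+\psi(\tau,R_I-D_\tau,R_J-R_S)-o(1))}\le2^{-n(\underline E-o(1))}.
\]
This is \eqref{avg} with $E=\underline E$. In both codes, the overall error probability tends to zero.

\step{Analyses of Identification, Secrecy, and Template Rates}
Regular types have $I_\tau\le R_J+o(1)$, and the irregular types of Code~2 have $I_\tau+R_S\le R_J+o(1)$. With the choice of $M_I$ and $M_S$, this proves \eqref{rates}.

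\step{Analysis of Secrecy-Leakage}
For every $s$, the sequence $\sigma_s^{-1}Y^n$ has the same type and the same law as $Y^n$. Thus $I(S;J)=0$ in Code~1. In Code~2, $I(S;J)=\Pr\{\tau\text{ irregular}\}\log M_S\to0$.

\step{Analysis of Privacy-Leakage Rate}
We have
\begin{align*}
I(X^n;J)&\overset{\rm(a)}=H(J|S)-H(Y^n|X^n)+H(Y^n|X^n,J,S)-I(X^n;S|J)\\
&\overset{\rm(b)}\le n\big(I(U;Y)-H(Y|X)+H(Y|X,U)\big)-I(X^n;S|J)+o(n)\\
&\overset{\rm(c)}\le n\big(I(U;X)-R_S\big)+o(n)\le nR_L+o(n),
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item uses that $S$ is independent of $(X^n,Y^n)$ and that $J$ is a function of $(Y^n,S)$;
\item counts the regular templates and, on $G$, the sequences $y^n$ compatible with $(U^n,X^n)$, the complementary events contributing $o(n)$;
\item uses $U-Y-X$ and $I(X^n;S|J)\ge I(Z^n;S|J)\ge nR_S-o(n)$. The last step follows from secrecy and Fano's inequality, since the other templates are independent of $(S,J,Z^n)$.
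\end{enumerate}
This proves the direct parts of Theorems~\ref{th1} and~\ref{th2}.\qed

\subsection{Converse Part}

For a set $F$ of enrollments, define
\[
p_e(F)=\frac1{M_I}\sum_i\E[1_F(\Omega)\varepsilon_i(\Omega)],\qquad
p_F(j,s,z^n)=\Pr\{\Omega\in F,\ J=j,\ S=s,\ Z^n=z^n\},
\]
where $Z^n$ is the measurement of $X^n$. The first lemma applies to any code.

\begin{lemma}\label{lem:oneshot}
Let $q$ be a distribution on $\mathcal Z^n$, and let $\mu(j,s,z^n)\ge0$ have total mass $m>0$. Suppose that $\mu\le\alpha p_F$ and $\mu(j,s,z^n)\le\beta P_J(j)q(z^n)$ everywhere. Then
\[
p_e(F)\ge\frac m{4\alpha}\min\Big\{1,\frac{M_Im}\beta\Big\}.
\]
\end{lemma}
\begin{proof}
Write $M=M_I$. Let $\xi(j,s,z^n)=\mu(j,s,z^n)/(\beta P_J(j)q(z^n))\in[0,1]$, with $0/0=0$. Given $W=i$, the other templates are i.i.d.\ and independent of $(\Omega_i,Z^n)$. Hence
\begin{equation}
p_e(F)\ge\frac\beta{\alpha M}\sum_{z^n}q(z^n)\,\E\Big[\sum_{i,s}\xi(J(i),s,z^n)\,1\{g(z^n,J(1),\dots,J(M))\ne(i,s)\}\Big],\label{os}
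\end{equation}
where the expectation is over i.i.d.\ templates.

Fix $z^n$, and put $C_i=\sum_s\xi(J(i),s,z^n)$ and $v=\E[C_i]$. The indicator removes at most one term from the sum, and that term is at most
\[
\max_i\min\{1,C_i\}\le1-\prod_i|1-C_i|^+.
\]
By independence and Jensen's inequality, the expectation in \eqref{os} is at least
\[
\chi(v)=Mv-1+(|1-v|^+)^M.
\]
The function $\chi$ is convex, and the $q$-average of $v$ is $m/\beta$. Thus $p_e(F)\ge\frac\beta{\alpha M}\chi(m/\beta)$.

For $Mv\le1$, Taylor's theorem and $M\ge2$ give
\[
\chi(v)\ge\binom M2v^2-\binom M3v^3\ge\frac{M^2-1}{3M^2}(Mv)^2\ge\frac{(Mv)^2}4.
\]
Since $\chi$ is convex and $\chi(0)=0$, it follows that $\chi(v)\ge Mv/4$ for $Mv\ge1$. These two bounds prove the lemma.
\end{proof}

Next we extract an auxiliary RV from the encoder. Fix $\eta>0$ and $A\in\{X,Y\}$, and choose an integer $L$ with $1+|\mathcal A|/L\le2^\eta$. Quantize a distribution $\pi$ on $\mathcal A$ to the distribution $u$ proportional to $\lceil L\pi(\cdot)\rceil$. Then $\pi\le2^\eta u$, and the possible $u$ form a finite set $\mathcal U$ that does not depend on $n$.

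Let $\mathcal T$ be either $\mathcal Y^n$ or a type class. Write $\Pr\{Y^n\in\mathcal T\}=2^{-nd}$, and let $P'$ be the law of $\Omega$ given $Y^n\in\mathcal T$. Define $U_t$ as the quantization of $P'(A_t=\cdot\,|J,S,A^{t-1})$, with an arbitrary value on histories of probability zero. If $(u^n,a^n)$ has joint type $Q$, then
\begin{equation}
P'(a^n|j,s)\le2^{n\eta}\prod_tu_t(a_t)\le2^{-n(H_Q(A|U)-\eta)},\label{post}
\end{equation}
because cross-entropy is at least entropy.

We also use a counting bound. Suppose that each $u_t$ is a function of $b^{t-1}$, and that $c^n$ is fixed. Then
\begin{equation}
\big|\{b^n:(u^n,b^n,c^n)\in\mathcal T_Q\}\big|\le2^{nH_Q(B|U,C)}.\label{count}
\end{equation}
Indeed, $\prod_tQ(b_t|u_t,c_t)$ is a distribution on $b^n$ that gives each such sequence the mass $2^{-nH_Q(B|U,C)}$.

\begin{lemma}\label{lem:tilt}
Consider a sequence of codes, and sets $F$ of enrollments with $Y^n\in\mathcal T$ and $P'(F)\ge2^{-o(n)}$. If $A=Y$, assume that membership in $F$ depends only on $(Y^n,S,J)$. Suppose that, on $F$, the pair $(U^n,A^n)$ has a fixed joint type $Q$ and $P'(S|J)\le2^{-nh}$. Here $Q$, $h$, and $d$ may depend on $n$. Then
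\[
-\tfrac1n\log p_e(F)\le d+e_A\big(Q,\tfrac1n\log M_I+h-d\big)+\eta+o(1).
\]
\end{lemma}
\begin{proof}
Round a minimizer for this value of $e_A$ to a conditional type $V$ with no larger support. By uniform continuity, this changes the objective by $o(1)$. Information quantities below refer to $Q\times V$. Define
\[
\mu(j,s,z^n)=\sum_{a^n}P'(F,j,s,a^n)\,\frac{1\{z^n\in\mathcal T_V(u^n,a^n)\}}{|\mathcal T_V(u^n,a^n)|},
\]
where $u^n$ is determined by $(j,s,a^n)$ and the sum is over terms of positive probability. Its mass is $m=P'(F)$.

On the shell, $1/|\mathcal T_V(u^n,a^n)|\preceq2^{nD(V\|P_{Z|A}|Q)}P^n_{Z|A}(z^n|a^n)$. Given $(A^n,S,J)$ and $\Omega\in F$, the measurement has law $P_{Z|A}^n(\cdot|A^n)$. Hence
\begin{equation}
\mu\preceq2^{n(d+D(V\|P_{Z|A}|Q))}\,p_F.\label{dom1}
\end{equation}

For the second bound, $P'(j)\le2^{nd}P_J(j)$ and \eqref{post} give
\[
P'(F,j,s,a^n)\le P_J(j)\,2^{n(d-h+\eta-H(A|U))}.
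\]
Also $1/|\mathcal T_V(u^n,a^n)|\preceq2^{-nH(Z|U,A)}$. By \eqref{count}, at most $2^{nH(A|U,Z)}$ sequences $a^n$ contribute to a given $\mu(j,s,z^n)$. All contributing $z^n$ lie in one type class. Let $q$ be uniform on it, so that $q\ge2^{-nH(Z)}$ there. Since $H(A|U)+H(Z|U,A)-H(A|U,Z)=H(Z|U)$, we obtain
\begin{equation}
\mu(j,s,z^n)\preceq2^{n(d-h+\eta+I(U;Z))}P_J(j)q(z^n).\label{dom2}
\end{equation}
Lemma~\ref{lem:oneshot}, with \eqref{dom1} and \eqref{dom2}, yields
\[
-\tfrac1n\log p_e(F)\le d+D(V\|P_{Z|A}|Q)+\big|I(U;Z)+d-h+\eta-\tfrac1n\log M_I\big|^++o(1),
\]
which proves the claim.
\end{proof}

Now let $E>0$ be achievable under either criterion. Fix $0<\eta<\min\{E,1\}/4$, put $c=\eta/(\eta+\log|\mathcal X|)$, and choose $0<\delta<\eta$ with $\delta+\delta/\eta<c/2$. Take codes as in Definition~\ref{def1}. Under \eqref{typ}, let $G=\{\omega:\max_i\varepsilon_i(\omega)\le2^{-n(E-\delta)}\}$. Under \eqref{avg}, let $G$ contain all enrollments. In both cases,
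\begin{equation}
\Pr\{G\}\ge1-\delta,\qquad p_e(F)\le2^{-n(E-\delta)}\quad\text{for every }F\subseteq G.\label{good}
\end{equation}
For large $n$, some individual is therefore decoded correctly with probability at least $1/2$. Once the other templates are fixed, the decoder has at most $M_J|\mathcal Z|^n$ possible outputs. Thus $M_S\le2M_J|\mathcal Z|^n$, and $\kappa_n=\frac1n\log M_S$ is bounded.

\step{Analysis of Privacy- and Secrecy-Leakage}
Take $A=X$ and $\mathcal T=\mathcal Y^n$, and let $\hat Q$ be the joint type of $(U^n,X^n,Y^n)$. Then
\begin{align*}
n(R_L+\delta+\kappa_n)&\ge I(X^n;J,S)\\
&\overset{\rm(a)}\ge nH(X)-n\E[H_{\hat Q}(X|U)]-o(n)\\
&\overset{\rm(b)}\ge n\E[I_{\hat Q}(U;X)]-o(n),
\end{align*}
where (a) follows by conditioning on $\hat Q$ and using \eqref{count}, and (b) follows from concavity of entropy. The RV $I_{\hat Q}(U;X)$ is nonnegative, with mean at most $\log|\mathcal X|$. By Markov's inequality, it is at most its mean plus $\eta$ with probability at least $c$. So, for large $n$, the event
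\begin{equation}
I_{\hat Q}(U;X)\le R_L+\kappa_n+3\eta\label{ev1}
\end{equation}
has probability at least $c$.

The RV $\log(M_SP(S|J))$ has mean $I(S;J)\le n\delta$. Its negative part has mean at most $1$, because $t\log(1/t)\le1$ on $[0,1]$. Hence the event
\begin{equation}
P(S|J)\le2^{-n(\kappa_n-\eta)}\label{ev2}
\end{equation}
fails with probability at most $(n\delta+1)/(n\eta)$.

By the choice of $\delta$, the intersection of $G$, \eqref{ev1}, and \eqref{ev2} has probability at least $c/3$ for large $n$. It contains a set $F$ of inverse-polynomial probability on which $\hat Q$ equals a fixed type $Q_n$.

\step{Analysis of Template Rate and Markov Chain}
Each triple $(x^n,y^n,s)$ in which $(x^n,y^n)$ has type $(Q_n)_{XY}$ has probability at most $2^{-nH_{Q_n}(X,Y)}/M_S$. Apply \eqref{count} with $B=(X,Y)$ for each of the $M_JM_S$ pairs $(j,s)$. This gives
\begin{equation}
\Pr\{F\}\le M_J2^{-nI_{Q_n}(U;X,Y)}.\label{stor}
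\end{equation}
Given $(Y^n,S,J)$, the sequence $X^n$ has law $P^n_{X|Y}(\cdot|Y^n)$. Applying \eqref{count} with $B=X$ and $C=Y$ gives
\begin{equation}
\Pr\{F\}\le2^{-nD((Q_n)_Y\|P_Y)}\,2^{-nD((Q_n)_{X|UY}\|P_{X|Y}|(Q_n)_{UY})}.\label{markov}
\end{equation}
Pass to a subsequence on which $Q_n$ converges and $\kappa_n\to\kappa\ge R_S-\delta$. By \eqref{markov}, the limit has the form $P_{XY}\times P_{U|Y}$. By \eqref{stor} and \eqref{ev1},
\[
I(U;Y)\le R_J+\eta,\qquad I(U;X)\le R_L+\kappa+3\eta.
\]

\step{Analysis of the Typical-Enrollment Exponent}
Apply Lemma~\ref{lem:tilt} to $F$, with $d=0$ and $h=\kappa_n-\eta$. With \eqref{good} and Lemma~\ref{lem:prop}(a), this gives
\[
E\le e_X(P_{UX},R_I+\kappa)+4\eta.
\]
Now use Lemma~\ref{lem:prop}(b) with $h=\kappa-R_S+\eta\ge0$, $r=R_L+R_S+2\eta$, and $R=R_I+R_S-\eta$. Erasure preserves the Markov chain and does not increase $I(U;Y)$. Therefore
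\[
E\le\Phi_X(R_I+R_S,\ R_J+\eta,\ R_L+R_S+2\eta)+5\eta.
\]
Letting $\eta\downarrow0$ and using Lemma~\ref{lem:prop}(c) completes the proof of Theorem~\ref{th1}.

The argument covered both criteria, so it also shows $\EA\le\ET$. If $R_J<R_S$, both exponents are zero by Lemma~\ref{lem:prop}(a), since $I(U;Z)\le I(U;Y)\le R_J$.

\step{Analysis of the Average Exponent}
Assume \eqref{avg} and $R_J\ge R_S$. The average error depends only on $P_{YZ}$. We may therefore regard the codes as codes for the system with source $Y$, noiseless enrollment, identification channel $P_{Z|Y}$, and privacy-leakage rate $\log|\mathcal Y|$. The bound just proved, applied to that system, gives $E\le\Phi_Y(R_I+R_S,R_J,\infty)$.

It remains to show $E\le\Psi(R_I,R_J-R_S)$. Fix $\tau$ and types $\tau_n\to\tau$. Take $A=Y$ and $\mathcal T=\mathcal T_{\tau_n}$, so that $d\to D_\tau$. The event $P'(S|J)<1/(2M_S)$ has $P'$-probability at most $1/2$, and $\log M_S=O(n)$. Hence there are an integer $0\le\ell\le\log M_S+1$ and a joint type $Q_n$, with marginal $\tau_n$, such that
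\[
F=\big\{2^{-\ell-1}<P'(S|J)\le2^{-\ell},\ (U^n,Y^n)\in\mathcal T_{Q_n}\big\}
\]
has inverse-polynomial $P'$-probability.

At most $M_J2^{\ell+1}$ pairs $(j,s)$ occur in $F$, and each $(j,s,y^n)$ has $P'$-probability at most $1/(M_S|\mathcal T|)$. By \eqref{count},
\[
P'(F)\preceq\frac{M_J2^{\ell}}{M_S}\,2^{-nI_{Q_n}(U;Y)}.
\]
Along a subsequence, $Q_n\to Q$ and $\ell/n\to h\ge0$. Then $Q_Y=\tau$ and $I_Q(U;Y)\le R_J-R_S+2\eta+h$. Lemma~\ref{lem:tilt}, followed by Lemma~\ref{lem:prop}(b), gives
\begin{align*}
E&\le D_\tau+e_Y(Q,R_I-D_\tau+h)+3\eta\\
&\le D_\tau+\psi(\tau,R_I-D_\tau,R_J-R_S+2\eta)+3\eta.
\end{align*}
Let $\eta\downarrow0$ and take the infimum over $\tau$. This proves \eqref{bounds}.

If $Y=X$, then $\ET=\Phi_Y(R_I+R_S,R_J,R_L+R_S)$. If $R_L+R_S\ge\Gamma(R_J)$, the constraint on $I(X;U)$ in this expression is redundant. In either case the two sides of \eqref{bounds} agree, which proves \eqref{exact} and Theorem~\ref{th2}.\qed

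\subsection{Proof of Theorem \ref{th3}}

Remark~\ref{rem:simple} gives $\EA\le\frac12-R_I$. We first attain this value with a linear code, and then show that no single-letter test channel does.

\step{Code Construction}
Let $\mathcal K=\{t:B_t=1\}$, and write $\mathcal C_{\mathcal K}$ for the projection of a subspace $\mathcal C\subseteq\mathbb F_3^n$ onto $\mathcal K$. A uniform $k\times k'$ matrix over $\mathbb F_3$ with $k\le k'$ has a left kernel of expected size at most $2$, so its expected rank is at least $k-1$. Averaging over the row spaces of uniform $\lfloor n/2\rfloor\times n$ matrices, we find a subspace $\mathcal C$ with
\[
\tfrac n2\ge\dim\mathcal C\ge\E[\dim\mathcal C_{\mathcal K}]\ge\E[\min\{\lfloor n/2\rfloor,|\mathcal K|\}]-1=\tfrac n2-O(\sqrt n).
\]
Set $M_S=1$ and $M_I=\max\{2,\lceil2^{nR_I}\rceil\}$. The template consists of $(Y')^n$ and the coset $(Y'')^n+\mathcal C$. Its rate is $1+\frac12\log3+o(1)$, and
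\[
I(X^n;J)=\E\big[n-|\mathcal K|+(|\mathcal K|-\dim\mathcal C_{\mathcal K})\log3\big]=\tfrac n2+o(n).
\]
The decoder looks for the unique template compatible with the symbols revealed by $Z^n$. The true template is always compatible. Whatever $Z^n$ is, any other template is compatible with probability
\[
2^{-(n-|\mathcal K|)}\,3^{-(|\mathcal K|-\dim\mathcal C_{\mathcal K})}\le2^{-(n-\dim\mathcal C_{\mathcal K})}\le2^{-n/2}.
\]
The union bound gives $\EA\ge\frac12-R_I$.

\step{Analysis of the Single-Letter Bound}
By Lemma~\ref{lem:prop}(a), $\Phi_Y(R_I,R_J,\frac12)\le\frac12-R_I$. Suppose that equality holds, and let $U$ attain it. Then $I(U;Z)=\frac12>R_I$, and $V=P_{Z|Y}$ is a minimizer in \eqref{edef}.

Fix $u$ of positive probability, and let $\pi'$ and $\pi''$ be the laws of $Y'$ and $Y''$ given $U=u$. For $y=(y',y'')$ with $P_{UY}(u,y)>0$, move a small mass $t$, of either sign, in $V(\cdot|u,y)$ from $(1,y'')$ to $(0,y')$. The divergence changes by $O(t^2)$, while $I(U;Z)$ changes by
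\[
t\,P_{UY}(u,y)\log\frac{2\pi'(y')}{3\pi''(y'')}+O(t^2).
\]
Minimality forces $2\pi'(Y')=3\pi''(Y'')$ almost surely given $U=u$.

Let $v>0$ be a value that this RV takes with positive probability. Let $k'$ and $k''$ count the letters with $2\pi'(y')=v$ and $3\pi''(y'')=v$, respectively. Computing the probability of $v$ in two ways gives $k'v/2=k''v/3$, so $k'=2$ and $k''=3$. Thus $\pi'$ and $\pi''$ are uniform for every $u$. This gives $I(U;Z)=0$, a contradiction. Hence $\underline E<\frac12-R_I$.\qed

\section{Conclusion and Future Works}\label{sec5}

For the finite-alphabet CS-BIS with a shared encoder and at least two individuals, we determined the typical-enrollment error exponent at every rate tuple and showed that perfect secrecy does not reduce it. We also determined the average exponent when $Y=X$ or $R_L+R_S\ge\Gamma(R_J)$. Outside these cases we have only the bounds \eqref{bounds}, and Theorem~\ref{th3} shows that coding across letters can beat the lower one. The general average exponent remains open, as do the exponents for individual-dependent encoders and for generated secrets.

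\begin{thebibliography}{99}
\bibitem{OS} J. A. O'Sullivan and N. A. Schmid, ``Large deviations performance analysis for biometrics recognition,'' in \emph{Proc. 40th Allerton Conf.}, 2002.
\bibitem{willems} F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, ``On the capacity of a biometrical identification system,'' in \emph{Proc. IEEE ISIT}, 2003, p.~82.
\bibitem{tuncel} E. Tuncel, ``Capacity/storage tradeoff in high-dimensional identification systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, 2009.
\bibitem{IW} T. Ignatenko and F. M. J. Willems, ``Fundamental limits for privacy-preserving biometric identification systems that support authentication,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10, 2015.
\bibitem{GK} O. G\"unl\"u and G. Kramer, ``Privacy, secrecy, and storage with multiple noisy measurements of identifiers,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~11, 2018.
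\bibitem{YY} V. Yachongka and H. Yagi, ``Fundamental limits of identification system with secret binding under noisy enrollment,'' arXiv:1905.03598, 2019.
\bibitem{YYstrong} V. Yachongka and H. Yagi, ``Fundamental limits of biometric identification systems with strong secrecy,'' arXiv:2002.05100, 2020.
\bibitem{DD1} G. Dasarathy and S. C. Draper, ``On reliability of content identification from databases based on noisy queries,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{DD2} G. Dasarathy and S. C. Draper, ``Upper and lower bounds on the reliability of content identification,'' in \emph{Proc. Int. Zurich Seminar Commun.}, 2014.
\bibitem{merhav} N. Merhav, ``Reliability of universal decoding based on vector-quantized codewords,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, 2017. Equation numbers refer to arXiv:1609.08868.
\bibitem{zhou} L. Zhou, V. Y. F. Tan, L. Yu, and M. Motani, ``Exponential strong converse for content identification with lossy recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
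\bibitem{merhav2} N. Merhav, ``Ensemble performance of biometric authentication systems based on secret key generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.
\bibitem{gallager} R. G. Gallager, ``The random coding bound is tight for the average code,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~2, 1973.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{AYZ} R. Ahlswede, E.-H. Yang, and Z. Zhang, ``Identification via compressed data,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, 1997.
\bibitem{KL} W. Kang and N. Liu, ``An upper bound on the error exponent in lossless source coding with a helper,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.
\bibitem{AD} R. Ahlswede and G. Dueck, ``Good codes can be produced by a few permutations,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~3, 1982.
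\bibitem{DORS} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol.~38, no.~1, 2008.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.
\end{thebibliography}

\end{document}
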